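# The Worst-Case Backlog of Optimal Server Allocation to Asymmetric Parallel Queues With Random Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted system of parallel queues that share $K$ identical servers over independent random links. Arrivals are independent Bernoulli or Poisson streams. The queues may differ in both arrival rate and link probability. Suppose that every link probability is at least $p\le 1/2$ and that the load is at most $\rho$, where $1/2\le\rho<1$. We prove that the worst case of the optimal mean backlog, over all such systems with any number of queues, lies within absolute constant factors of

$$K+\frac{1}{p\sqrt{1-\rho}}+\frac{\log^{5/2}(1/p)}{1-\rho}.$$

The upper bound is attained by a randomized policy that knows the system parameters. The lower bound needs only unequal Poisson arrival rates, with all link probabilities equal to $p$. The exponent $5/2$ comes from the geometry of up-right matching. For one server, the Most Balancing policy has a worst-case backlog of order at least $1/(p(1-\rho))$ as $\rho\to1$. Balancing can therefore lose a factor that is almost linear in the number of queues.

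## 1. Introduction, Model Description and Prior Research

A base station can use a channel only if some user who is connected to it has data waiting. An opportunistic scheduler thus has two conflicting goals. It wants short queues, and it needs enough non-empty queues to keep its channels busy.

For statistically identical users, the usual answer is to keep the queues as equal as possible. Real users are not identical, and a designer often knows only how weak a link can be and how heavily the system will be loaded. This article determines, up to constant factors, the backlog that optimal scheduling can guarantee under these two specifications.

### 1.1 Model Description

We take the model of Al-Zubaidy, Lambadaris and Viniotis [1] and drop the symmetry between queues. There are $L$ queues, initially empty, and $K$ identical servers. In each slot, queue $i$ is connected to each server with probability $p_i$. It also receives $Z_i(t)$ packets, where $Z_i(t)$ is Bernoulli or Poisson with mean $\lambda_i$. All links and arrivals are independent.

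Each server can remove one packet per slot from a queue connected to it, and several servers may work on the same queue. If $\mathbf Y(t)$ is the vector of withdrawals, the queue lengths obey

$$\mathbf X(t+1)=\mathbf X(t)-\mathbf Y(t)+\mathbf Z(t).$$

A policy may use the parameters, the past, the current links and private randomness. Its mean backlog is

$$EQ=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_{i=1}^L E\,X_i(t),$$

and $EQ^*$ is the infimum over all policies. By Little's law, mean backlog is mean delay times the total arrival rate.

For a vector $\mathbf x$ and a set $S$ of queues, write $x(S)=\sum_{i\in S}x_i$. The mean number of servers connected to $S$ is

$$r(S)=K(1-q(S)),\qquad q(S)=\prod_{i\in S}(1-p_i).$$

The *load* is $\max_{S\neq\emptyset}\lambda(S)/r(S)$. The system can be stabilized when the load is below one, and cannot when it is above one [2], [5]. Our object of study is

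$$\mathcal Q(K,p,\rho)=\sup EQ^*,$$

where the supremum is over all systems with $K$ servers, any $L$, all $p_i\ge p$, and load at most $\rho$.

Throughout, $\varepsilon=1-\rho$, $\Lambda=\log(1/\varepsilon)$ and $[k]=\{1,\dots,k\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants.

### 1.2 Previous Work and Our Contributions

Tassiulas and Ephremides [2] proved that serving the Longest Connected Queue (LCQ) is optimal in the symmetric system with one server. Ganti, Modiano and Tsitsiklis [3] and Kittipiyakul and Javidi [4] treated related symmetric multi-server models. The Most Balancing (MB) policies of [1] are the analogue of LCQ for independent queue-server links. The optimality theorem stated there assumes equal arrival rates and equal link probabilities, and we do not use it.

The closest results without symmetry are due to Neely [6], [7]. For one server, his queue grouping policy has a backlog of order at most $\Lambda/(p\varepsilon)$, whatever the number of queues. He also bounded the delay of LCQ independently of $L$.

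Other work fixes the system and lets $\rho\to1$. Stolyar [8] and, recently, Xie, Scully, Righter and Grosof [11] obtained optimality results for a single bottleneck. Meyn [9] obtained logarithmic regret for networks whose workload relaxation has a pointwise optimal solution. Hurtado-Lange and Maguluri [10] analyzed MaxWeight with several bottlenecks. The error terms in these results depend on the system, so they do not determine $\mathcal Q$.

This article makes three contributions.

1. We determine the order of $\mathcal Q(K,p,\rho)$ simultaneously for all $K\ge1$, $p\le1/2$ and $1/2\le\rho<1$ (Theorem 1).
2. We construct a policy that attains this order. Compared with [6], the factor $\Lambda$ disappears, and the coefficient of $1/\varepsilon$ falls from $1/p$ to $\log^{5/2}(1/p)$.
3. We show that, with one server and unequal arrival rates, MB policies can be worse than optimal in heavy traffic by a factor of order $L/\log^{5/2}L$ (Theorem 2).

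Several ideas are borrowed. Merging small queues comes from [6], and safety stocks are used in [9]. Haar decompositions of random imbalance appear in [16] and, in an online setting, in [17]. The exponent $3/4$ for staircases is that of up-right matching, due to Shor [12] and Leighton and Shor [13]. Our two staircase estimates adapt Talagrand's treatment of that subject [14].

Section 2 reduces scheduling to the control of service rates. Section 3 finds the ways in which queues can trade service, and Section 4 builds the policy. Section 5 proves the main result, and Section 6 returns to MB policies. The lemmas are proved in the Appendix.

## 2. Scheduling Policies

Lowering $p$ or $\varepsilon$ can only increase $\mathcal Q$. For the upper bound we may therefore assume that both are below a small absolute constant. We do so in Sections 2–4 and in Appendices A–E.

### 2.1 Normal Systems

**Definition.** A system is *normal* if it has the following properties.

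- $p\le p_i\le2p$, $\;Kp\ge1$ and $L\lesssim\Lambda^2/p$.
- There is a vector $\boldsymbol\nu$ of *nominal rates* with $\lambda_i\le(1-\varepsilon/2)\nu_i$ and $\nu_i\gtrsim\varepsilon pK/\Lambda$, whose *slack* $s(S)=r(S)-\nu(S)$ is non-negative for every $S$.
- The arrival vectors are i.i.d. over slots, and $Ee^{\boldsymbol\theta\cdot\mathbf Z}\le\exp\sum_i\lambda_i(e^{\theta_i}-1)$ for every real $\boldsymbol\theta$. Their components need not be independent.

**Lemma 1.** *A system with all $p_i\ge p$ and load at most $1-\varepsilon$ can simulate a normal system with $K'\le K+1/p$ servers. Any policy of the kind described in Section 2.2 for the normal system yields a policy for the original one whose mean backlog is larger by at most $K'$.*

Until Section 5 the system is normal.

### 2.2 Feasible Rate Controls

A *priority list* is an ordered subset of the queues. A server that follows the list is offered to the first connected queue on it. The function $r$ is submodular, so by the greedy theorem [18] the vertices of

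$$\{\boldsymbol\mu\ge0:\ \mu(S)\le r(S)\text{ for all }S\}$$

are the rate vectors of priority lists. Any $\boldsymbol\mu$ in this polytope can thus be offered by letting each server draw an independent random list. An offer to a queue with no packet left is lost.

In slot $t$ we offer the rates

$$\boldsymbol\mu(t)=\big((1-\varepsilon/4)\boldsymbol\nu+\mathbf u(t)\big)^+ .$$

The *control* $\mathbf u(t)$ is *feasible* if

$$|u_i|\le\nu_i\ \text{ for all }i,\qquad u(S)\le \tfrac12s(S)+\tfrac14\varepsilon r(S)\ \text{ for all }S. \tag{1}$$

Since $r$ is increasing, (1) puts $\boldsymbol\mu(t)$ in the polytope.

Let $\mathbf Y'(t)$ count the offers. Define the *noise*

$$\boldsymbol\xi(t)=\big(\mathbf Z(t-1)-\boldsymbol\lambda\big)-\big(\mathbf Y'(t)-\boldsymbol\mu(t)\big),$$

where $\mathbf Z(0)$ is a fictitious extra batch of arrivals. The control in slot $t$ will depend only on earlier noise. The offers satisfy the same exponential bound as the arrivals, with $\boldsymbol\mu$ in place of $\boldsymbol\lambda$. Hence, for any $v_i\ge3\nu_i$,

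$$E\big[e^{\boldsymbol\theta\cdot\boldsymbol\xi(t)}\mid\text{earlier noise}\big]\le\exp\sum_iv_i\theta_i^2\qquad\text{when all }|\theta_i|\le1. \tag{2}$$

Signed sums of the $\xi_i$ over disjoint sets inherit (2), with the parameters added.

Time is divided into frames of $T=\lceil\varepsilon^{-10}\rceil$ slots. The queues will be divided into *units* of $O(1/\varepsilon)$ queues. Each unit has its own controller, which restarts in every frame. Let $y_i(t)$ be the sum of $\xi_i-u_i$ over the first $t$ slots of a frame.

**Definition.** A unit has *cost* at most $\Gamma$ if there are constants $b_i\ge0$, and for each frame a *good* event determined by its noise, with these properties.

- Given the earlier frames, the good event has probability at least $1-T^{-8}$.
- On it, $-b_i\le y_i(t)\le\varepsilon^{-4}\nu_i$ for every queue $i$ of the unit and every $t\le T$.
- $\sum_ib_i+E\big[\sum_iy_i(t);\ \text{good}\big]\le\Gamma$ for every $t\le T$.

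One may think of $b_i$ as a safety stock.

**Lemma 2.** *If the control is always feasible, then $EQ$ is at most the sum of the costs of the units plus $O(K)$.*

## 3. Interchanges of Service

For a subset $S$ of an ordered set, let $\operatorname{inv}(S)$ be the number of pairs $i<j$ with $i\notin S$ and $j\in S$. We write $\operatorname{inv}(S\cap G)$ for this count inside the ordered set $G$. Summing positions in $[n]$ gives

$$\sum_{i\in S\triangle[k]}\big|i-k-\tfrac12\big|=\operatorname{inv}(S)+\tfrac12(|S|-k)^2,\qquad 0\le k\le n. \tag{3}$$

The next lemma finds two kinds of structure in every normal system. In the sets $H_\ell$, each queue can hand some service to each later queue. In the sets $P_\ell$, service can move in all directions.

**Lemma 3.** *The queues can be partitioned into sets $H_\ell$ and $P_\ell$, indexed by levels $\ell\ge0$ with $2^\ell\lesssim\Lambda/\varepsilon$, so that the following hold with $M_\ell=K2^{-\ell}$.*

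*(a) The nominal rates in $H_\ell\cup P_\ell$ are at most $2pM_\ell$ each and at most $M_\ell$ in total. Those in $H_\ell$ exceed $pM_\ell/32$.*

*(b) Each $H_\ell$ can be ordered so that, for all $S$,*

$$s(S)\gtrsim\sum_\ell p^2M_\ell\operatorname{inv}(S\cap H_\ell)+\frac1\Lambda\sum_\ell\min\{\nu(P_\ell\cap S),\nu(P_\ell\setminus S)\}.$$

Put $\varepsilon_\ell=2^{\ell/2}\varepsilon$, which is at most $\varepsilon^{1/3}$. Part (a) and the bound $r(S)\ge\frac K2\min\{1,p|S|\}$ give

$$\varepsilon r(S)\gtrsim\sum_\ell\varepsilon_\ell\,\nu\big(S\cap(H_\ell\cup P_\ell)\big). \tag{4}$$

We can now define the units.

**Pools.** Cut each $P_\ell$ into *pools* of $\lceil1/\varepsilon\rceil$ queues, with at most one smaller pool.

**Chains.** At level $\ell$, let $N=\lceil\varepsilon_\ell/p\rceil$, $p'=Np$ and $v=6pM_\ell$. Split $H_\ell$ into $N$ *strands* according to position modulo $N$. A strand has $O(1/p')$ queues. Cut it into consecutive *chains* of sizes $1,2,4,\dots$ for as long as they fit, and cut the remainder into distinct decreasing powers of two. Each size occurs at most twice, and a chain is at most twice as long as its predecessor.

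**Lemma 4.** *For every $S$,*

$$\sum_{\text{chains }G}\Big(p'v\operatorname{inv}(S\cap G)+\varepsilon_\ell v|G|\,\mathbf 1_{\{S\cap G\ne\emptyset\}}\Big)\lesssim s(S)+\varepsilon r(S),$$

*where $p'$, $v$ and $\ell$ are those of the chain $G$.*

## 4. The Gated Policy

The controllers are assembled from two kinds of counters. Both start each frame at zero.

### 4.1 Buckets

A *bucket* with input $\xi$ evolves by $e(t+1)=e(t)-o(t)+\xi(t)$. Its output $o(t)$ is a function of $e(t)$ that lies between $0$ and $e(t)$. In a *plain bucket of rate $R$*, the output is $e(t)$ truncated to $[-R,R]$.

**Lemma 5.** *Consider buckets whose inputs satisfy (2). Suppose that $|o_i|\ge R_i$ whenever $|e_i|\ge h_i$, where $0<R_i\le\min\{h_i,v_i\}$. Then, for every $t$, every set $S$ of buckets and all $z_i\ge0$,*

$$P\big(|e_i(t)|\ge h_i+R_i+z_i\ \text{ for all }i\in S\big)\le\prod_{i\in S}17e^{-R_iz_i/(2v_i)}.$$

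In particular, except with probability $T^{-10}$, a plain bucket with noise parameter $v$ and rate $R\le v$ satisfies

$$\max_{t\le T}|e(t)|\lesssim R+v\Lambda/R. \tag{5}$$

### 4.2 The Gate

A *gate* with $n$ stages and supply $\sigma$ has contents $V_1,\dots,V_n\ge0$. In each slot it receives inputs $\eta_1,\dots,\eta_n$ of either sign. Starting from $I_0=\sigma$, it computes

$$I_k=(I_{k-1}-V_k-\eta_k)^+,\qquad V_k\leftarrow(V_k+\eta_k-I_{k-1})^+ .$$

The output of stage $k$ is $I_{k-1}-I_k$. Thus each stage uses as much spare service as it can and passes on the rest. The gate makes no attempt to balance its contents.

If $I_k>0$, the new $V_k$ is zero. The partial sums $W_k=V([k])$ therefore obey

$$W_k(t+1)=\max\{W_{k-1}(t+1),\ W_k(t)+\eta_1(t)+\dots+\eta_k(t)-\sigma\}.$$

Write $\eta_k\langle\tau\rangle$ for the sum of the last $\tau$ inputs to stage $k$. By induction, the total content after $t$ slots is

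$$W[\eta]=\max_{t\ge\tau_1\ge\dots\ge\tau_n\ge0}\Big(\sum_k\eta_k\langle\tau_k\rangle-\sigma\tau_1\Big). \tag{6}$$

**Lemma 6.** *Let $\xi_1,\dots,\xi_n$ satisfy (2) with a common parameter $v$. For $t\le T$ and $z\ge1$, with probability at least $1-e^{-z}$,*

$$W[\xi]\lesssim\frac{nv}{\sigma}\big(\log^{3/2}(2n)+z\big)+n\Lambda+z.$$

### 4.3 Definition of the Policy

Fix a sufficiently small absolute constant $c_0$.

**Control of a pool $P$ at level $\ell$.** Feed each $\xi_i$ into a plain bucket of rate $c_0\nu_i/\Lambda$. Feed the total output $o(P)$ into a one-stage gate with supply $c_0\varepsilon_\ell\nu(P)$. If $u_0$ is the output of the gate, use

$$u_i=o_i+\frac{\nu_i}{\nu(P)}\big(u_0-o(P)\big).$$

**Control of a chain of $n$ queues at level $\ell$.** A gate fed with raw noise could demand faster interchanges than the links allow. We therefore filter its input and treat short distances separately. Put

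$$\kappa=c_0p'v,\qquad\sigma=c_0\varepsilon_\ell vn,\qquad x=\sqrt{\sigma/\kappa}\le\sqrt n .$$

Let $m$ be the least power of two that is at least $\max\{1,x\}$, and let $R=\kappa m$. Let $B$ be the least power of two that is at least $\max\{m,\sigma\Lambda^3/R\}$, or $n$ if that is smaller. Dyadic intervals of $m$ queues are *cells*, and those of $B$ queues are *blocks*.

For a dyadic interval $D$, let $\chi_D$ equal $+1$ on its first half, $-1$ on its second half and $0$ elsewhere. Add one more index $*$, with $\chi_*\equiv1$ and $|*|=n$. The control is the sum of three layers.

*Layer 1 (absent if $m=1$).* Each queue has a bucket with input $\xi_i$. Its control is its output $o_i$ minus the average output in its cell. If $m<\Lambda^{6/5}$, the buckets are plain with rate $R$. Otherwise they are *graded*. Choose $g^*$ with $\Lambda\le2^{g^*}<2\Lambda$, and set

$$h_0=R,\qquad h_{g+1}=h_g+2^gR+2^{1-g/5}v/R .$$

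A graded bucket outputs $2^gR\operatorname{sign}(e)$ for the largest $g\le g^*$ with $|e|\ge h_g$. It outputs $0$ if $|e|<h_0$.

*Layer 2 (absent if $B=m$).* Each interval $D$ with $m<|D|\le B$ has a plain bucket with input $\chi_D\cdot\boldsymbol\xi$ and rate $\sigma/\log_2(B/m)$. The control is $\sum_Do_D\chi_D/|D|$.

*Layer 3.* The index $*$ and each interval $D$ with $|D|>B$ have a plain bucket with input $\chi_D\cdot\boldsymbol\xi$ and rate $RB/(1+\log_2(n/B))$. The block totals of $\sum_Do_D\chi_D/|D|$ are the inputs of a gate with supply $\sigma$ and one stage per block. The output of each stage, divided equally among the queues of its block, is the control.

Graded buckets need a safeguard. For $0\le k\le n$, let

$$F_k=\sum_i\Big(\frac{|o_i|}{R}-\frac{|i-k-\frac12|}{m}\Big)^+ .$$

If some $F_k$ exceeds $C_1m$, where $C_1$ is a large absolute constant, the chain uses the control $0$ in that slot. Its counters keep running.

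**Lemma 7.** *These controls are jointly feasible. A pool $P$ at level $\ell$ has cost $\lesssim1/\varepsilon_\ell+\nu(P)+|P|\Lambda^2$. A chain of $n$ queues at level $\ell$ has cost*

$$\lesssim\frac1{\varepsilon_\ell}\Big[\log^{3/2}(2n)+x+\big(\Lambda^{3/2}+x\Lambda\mathbf 1_{\{x\le\Lambda^{6/5}\}}\big)\mathbf 1_{\{x>\Lambda^{-2}\}}\Big]+n(v+\Lambda).$$

## 5. Worst-Case Optimality of the Gated Policy

### 5.1 The Corner System

Now let $p\le1/2$ and $1/2\le\rho<1$ be arbitrary. The *corner system* has $L=\lfloor1/p\rfloor$ queues, all link probabilities equal to $p$, and

$$\lambda_k=\rho Kp(1-p)^{k-1}.$$

Its channel is that of [1]. Its load is $\rho$, and every initial segment $[k]$ attains that load.

**Lemma 8.** *Suppose that the corner system has Poisson arrivals, or has Bernoulli arrivals and $Kp\le1/2$. Then*

$$EQ^*\gtrsim K+\frac1{p\sqrt\varepsilon}+\frac{\log^{5/2}(1/p)}\varepsilon .$$

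### 5.2 The Main Result

**Theorem 1.** *For the model of Section 1.1, and all $K\ge1$, $0<p\le1/2$ and $1/2\le\rho<1$,*

$$\mathcal Q(K,p,\rho)\asymp K+\frac1{p\sqrt{1-\rho}}+\frac{\log^{5/2}(1/p)}{1-\rho}.$$

*Proof.* The lower bound is Lemma 8. For the upper bound, Lemmas 1 and 2 leave only the task of adding the costs in Lemma 7.

The terms $\nu(P)+|P|\Lambda^2$ and $n(v+\Lambda)$ sum to $O(K+\Lambda^4/p)$, and $\Lambda^4\lesssim\varepsilon^{-1/2}$. The remaining cost of the full-sized pools is $O(L)=O(\Lambda^2/p)$. That of the smaller pools is $O(\sum_\ell1/\varepsilon_\ell)=O(1/\varepsilon)$.

Consider a strand at level $\ell$. It has $O(\log(1/p'))=O(\Lambda)$ chains. Their values of $x$ lie in a geometric progression, each value occurs at most twice, and the largest is $O(\sqrt{\varepsilon_\ell}/p')$. The terms with indicators therefore sum to $O(\Lambda^{5/2})$.

Those terms vanish unless $p'\lesssim\Lambda^2\sqrt{\varepsilon_\ell}\le\Lambda^2\varepsilon^{1/6}$, and in that case $\Lambda\lesssim\log(1/p')$. So the remaining cost of the strand is

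$$\lesssim\frac1{p'\sqrt{\varepsilon_\ell}}+\frac{\log^{5/2}(1/p')}{\varepsilon_\ell}.$$

If $N=1$, there is one strand and $p'=p$. If $N>1$, then $p'\asymp\varepsilon_\ell$, the first term dominates, and the $N=p'/p$ strands together cost $O(1/(p\sqrt{\varepsilon_\ell}))$. Since $\varepsilon_\ell=2^{\ell/2}\varepsilon$, the sum over levels is geometric and gives the stated bound. ∎

## 6. MB Policies Under Unequal Traffic

With one server, an MB policy serves a longest connected queue [1]. Equation (7) below is close to a special case of [10, Theorem 1]. Because the order of events within a slot differs there, Appendix G gives a direct proof by the same drift method.

**Theorem 2.** *In the corner system with $K=1$ and Bernoulli arrivals, every MB policy satisfies*

$$\liminf_{\rho\to1}\,(1-\rho)\,EQ^{MB}\gtrsim 1/p. \tag{7}$$

*Consequently, by Theorem 1,*

$$\liminf_{\rho\to1}\frac{EQ^{MB}}{EQ^*}\gtrsim\frac{L}{\log^{5/2}L}.$$

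Near this corner of the capacity region, queue $k$ must almost always be preferred to queue $k+1$. A balancing policy can express that preference only by keeping queue $k$ longer, and the $L$ gaps add up. The gated policy stores the order separately from the queue lengths.

## 7. Final Remarks

Theorem 1 concerns the worst case over systems. It does not say that the gated policy is close to optimal on each individual system. The policy uses the arrival rates and link probabilities, and the proof gives large constants. The servers are statistically identical, and links are independent over time.

## 8. Conclusion

The optimal backlog of an asymmetric system has three sources in the worst case. The term $K$ counts the packets that have just arrived. The term $1/(p\sqrt{1-\rho})$ is due to the limited speed at which queues can trade service. The term $\log^{5/2}(1/p)/(1-\rho)$ is due to fluctuations across nested bottlenecks. One system forces all three terms, and the gated policy needs no more than their sum, up to a constant factor.

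## Appendix

### A. Proof of Lemma 1

Start with $\boldsymbol\nu=\boldsymbol\lambda/(1-\varepsilon)$.

*Batching.* Treat $\lceil1/(pK)\rceil$ slots as one slot with $K'$ servers, and admit its arrivals at its end. This costs at most $K'$ packets on average. It is causal because our policies fix their rates at the start of a slot and handle the servers one at a time. Rescale the rates and write $K$ for $K'$.

*Splitting.* Thin any link of probability $1$ to probability $1-\varepsilon/4$, and multiply $\boldsymbol\nu$ by $1-\varepsilon/4$. The slack stays non-negative.

Put $w_i=-\log(1-p_i)$ and $w=-\log(1-p)$. Split queue $i$ into $k_i=\lfloor w_i/w\rfloor$ pieces. Divide $\nu_i$ equally among them and route each packet to a uniformly chosen piece. With private randomness, represent each link of queue $i$ as the union of $k_i$ independent links of probability $1-e^{-w_i/k_i}\in[p,2p]$, one for each piece.

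A set containing a fraction $x_i$ of the pieces of each queue has capacity $K(1-e^{-\sum x_iw_i})$. This is at least $\sum x_i\nu_i$, by Jensen's inequality applied to a random set that contains queue $i$ with probability $x_i$. So the slack is still non-negative.

*Merging.* Let $J=\lceil\log(8/\varepsilon)/p\rceil$ and $\delta=\varepsilon K/8$. Number the pieces by decreasing nominal rate, and put $m_k=\delta+\sum_{i\ge k}\nu_i$. Let $k_0$ be the first index with $\nu_k\le m_k/(4J)$, or one past the last index if there is none.

For $k<k_0$ we have $m_{k+1}<(1-1/(4J))m_k$. There are thus $O(J\Lambda)$ such pieces, each of rate at least $\delta/(4J)$. Keep them.

Pack the other pieces into $4J$ groups, always adding to the lightest group, and then add $\delta/(4J)$ to the nominal rate of every group. Each group has a rate between $\delta/(4J)$ and $m_{k_0}/(2J)$.

When a server is handled, a group uses the link of the piece that holds its oldest remaining packet, thinned to probability $p$. An empty group uses a private coin. The choice of piece does not depend on that server's links, so the groups behave as queues with independent links of probability $p$.

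Let $S$ consist of a set $S_0$ of kept pieces and $d$ groups. If $d\ge J$, then $r(S)\ge(1-\varepsilon/8)K$ and $\nu(S)\le(1+\varepsilon/8)K$. If $d<J$, concavity gives $\pi:=1-(1-p)^d\ge d/(2J)$, and

$$r(S)-\nu(S_0)=s(S_0)+\pi Kq(S_0)\ge\pi\big(K-\nu(S_0)\big)\ge\pi(m_{k_0}-\delta).$$

The $d$ groups have total rate at most $\pi m_{k_0}$, so $\nu(S)\le r(S)+\pi\delta\le(1+\varepsilon/8)r(S)$.

In both cases, multiplying $\boldsymbol\nu$ by $1-\varepsilon/4$ once more restores non-negative slack. It leaves $\boldsymbol\lambda\le(1-\varepsilon/2)\boldsymbol\nu$. Finally, independent Bernoulli and Poisson arrivals satisfy the required exponential bound, and batching, splitting and merging preserve it. ∎

### B. Proof of Lemma 2

Fix a queue, drop its index, and let $\delta=\varepsilon\nu/4$. Its length just after service is bounded by the Lindley recursion with increments $Z(t-1)-Y'(t)\le\xi(t)-u(t)-\delta$. That length is therefore at most the largest backward partial sum of $\xi-u-\delta$.

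Let $\zeta=0$ in a good frame and $\zeta=2\max_t|y(t)|$ in any other frame. By (2) and $\nu\gtrsim\varepsilon/\Lambda$, the conditional $L^4$ norm of $\max_t|y(t)|$ is $O(T(1+\nu))\le\nu T^{3/2}$. Cauchy–Schwarz gives $E[\zeta^2\mid\text{earlier frames}]\le\nu^2$.

Number the frames backwards, with the current frame as $0$, and note that $\varepsilon^{-4}\nu\le\delta T/2$. After $t$ slots of the current frame, the largest backward sum is at most

$$y(t)+b+(\varepsilon^{-4}\nu-\delta t)^++\zeta_0+\zeta_1+U,\qquad U=\max_{k\ge1}\sum_{f=2}^k(\zeta_f-\delta T/2).$$

The third term has average $O(\varepsilon^{-9}\nu/T)=O(\nu)$ over a frame.

From frame to frame, $U$ evolves by $U'=(U+\zeta-\delta T/2)^+$, and $\delta T/2\ge2\nu$. Hence

$$E[U'^2\mid U]\le\big((U-\nu)^+\big)^2+\nu^2\le U^2-2\nu U+2\nu^2 .$$

The long-run average of $EU$ is thus at most $\nu$. Also $Ey(t)\le E[y(t);\text{good}]+\nu$, and new arrivals add at most $\nu$ in mean. Summing over the queues, with $\sum_i\nu_i\le K$, proves the lemma. ∎

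### C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We construct the levels in order. At a level with $M=M_\ell$, the unassigned queues have rates at most $2pM$ each and at most $M$ in total. This holds at level $0$.

Put those with rate above $pM/32$ in $H_\ell$, and let $D$ be the rest. If $\nu(D)\le M/2$, take $P_\ell=\emptyset$ and move to the next level. Suppose now that $\nu(D)>M/2$.

**Step 1: an expansion bound.** For $U\subseteq S$,

$$s(S)=s(S\setminus U)+Kq(S\setminus U)(1-q(U))-\nu(U)\ge(1-q(U))\,\nu(S^c)-\nu(U),$$

because $s(S\setminus U)+Kq(S\setminus U)=K-\nu(S\setminus U)\ge\nu(S^c)$.

Choose $U\subseteq S\cap D$ of size $\min\{|S\cap D|,\lfloor1/p\rfloor\}$. Then $1-q(U)\ge p|U|/2$, $\;\nu(U)\le pM|U|/32$ and $\nu(S\cap D)\le2pM|U|$. It follows that

$$\nu(D\setminus S)\ge M/8\quad\Longrightarrow\quad s(S)\ge\nu(S\cap D)/64. \tag{8}$$

**Step 2: the set $P_\ell$.** Minimize $s(S)-\nu(D\setminus S)/100$ over the sets with $\nu(D\setminus S)\le M/4$. If the minimum is non-negative, take $P_\ell=D$.

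Otherwise let $S_0$ be a minimizer and take $P_\ell=D\cap S_0$. We have $s(S_0)<M/400$ and $\nu(D\cap S_0)>M/4$, so (8) forces $\nu(D\setminus S_0)<M/8$. If $\nu(P_\ell\setminus S)<M/8$, then $S\cap S_0$ competes in the minimization, and submodularity gives

$$s(S)\ge s(S\cap S_0)-s(S_0)\ge\nu(P_\ell\setminus S)/100 .$$

In either case, using (8) for the other sets, we obtain for all $S$

$$s(S)\ge\tfrac1{100}\min\{\nu(P_\ell\cap S),\nu(P_\ell\setminus S)\}. \tag{9}$$

The queues left over have total rate below $M/2$, so the construction can continue. Since every rate is $\gtrsim\varepsilon pK/\Lambda$, it ends with $2^\ell\lesssim\Lambda/\varepsilon$. This proves (a).

**Step 3: the order of $H_\ell$.** Realize $\boldsymbol\nu$ by random priority lists. For distinct $i,j\in H_\ell$, let $E_{ij}$ be the event that a given server goes to $i$ while $j$ is its only other connected queue in $H_\ell$. These events are disjoint over all ordered pairs and all levels.

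Fix a list, and let $a_i$ be the probability that the server goes to $i$. Since $|H_\ell|\le32/p$, we have $(1-2p)^{|H_\ell|}\gtrsim1$. If $j$ is not ahead of $i$, then $P(E_{ij})\gtrsim pa_i$. If $j$ is ahead of $i$, then $a_j\ge a_i/2$ and $P(E_{ji})\gtrsim pa_j$.

Averaging over lists, the pair $\{i,j\}$ receives service that either member could use at a rate $\gtrsim p\nu_i\gtrsim p^2M_\ell$. Reserve exactly $2\kappa_\ell$ of this rate for each pair, where $\kappa_\ell=cp^2M_\ell$. Write the share of $i$ as $\kappa_\ell+\phi_{ij}$, so that $\phi_{ji}=-\phi_{ij}$.

Subtracting a constant around a directed cycle of positive $\phi_{ij}$ reassigns reserved service without changing any queue's total. Repeat until no such cycle remains, and order $H_\ell$ topologically. Each queue then holds at least $\kappa_\ell$ of the service it shares with each later queue.

The slack $s(S)$ is the rate of servers that are connected to $S$ but not given to $S$. Hence $s(S)\ge\sum_\ell\kappa_\ell\operatorname{inv}(S\cap H_\ell)$. Adding the average of (9) over the $O(\Lambda)$ levels proves (b). ∎

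*Proof of Lemma 4.* Fix a level, identify $H_\ell$ with an interval of integers, and let $S\subseteq H_\ell$ have size $k$. The $a$-th member of a strand on either side of $k+\frac12$ is at distance at least $(a-1)N$ from that point. Apply (3) to $H_\ell$ and to each strand, with the cut at that point. Since $|S\triangle[k]|\le2|S|$,

$$N\sum_{\text{strands }A}\operatorname{inv}(S\cap A)\le\operatorname{inv}(S)+N|S| .$$

The last term is unnecessary if $N=1$, and $Np\le2\varepsilon_\ell$ if $N>1$. Thus

$$p'\sum_A\operatorname{inv}(S\cap A)\le p\operatorname{inv}(S)+2\varepsilon_\ell|S| .$$

Suppose that $S$ meets a chain $G$ with predecessor $G'$. Every member of $G'$ either lies in $S$ or forms an inversion with a member of $S\cap G$. Also $|G|\le2|G'|$ and $\varepsilon_\ell\le p'$, and the first chain is a single queue. So the chains of a strand $A$ satisfy

$$\sum_G\big(p'\operatorname{inv}(S\cap G)+\varepsilon_\ell|G|\mathbf 1_{\{S\cap G\ne\emptyset\}}\big)\le2p'\operatorname{inv}(S\cap A)+3\varepsilon_\ell|S\cap A| .$$

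Multiply by $v$, sum over strands and levels, and use Lemma 3 and (4). ∎

### D. Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* For one bucket, put $\theta=R/(2v)$, $\gamma=\theta R/4$ and $\psi(e)=\cosh(\theta e)$. Then $v\theta^2=2\gamma$.

We always have $\psi(e-o)\le\psi(e)$. If $|e|\ge h+1/\theta$, then $\psi(e-o)\le \exp(-3\gamma)\psi(e)$, because $\tanh1>3/4$. In both cases,

$$\exp(2\gamma)\,\psi(e-o)\le a\,\psi(e)+(1-a)A,$$

where $a=\exp(-\gamma)$ and $A=3\exp(2\gamma)\cosh(\theta h+1)$.

Expand the hyperbolic cosines into exponentials and apply (2). This gives

$$E\Big[\prod_{i\in S}\psi_i(e_i(t+1))\ \Big|\ \text{earlier noise}\Big]\le\prod_{i\in S}\big(a_i\psi_i(e_i(t))+(1-a_i)A_i\big).$$

Induction on $t$, for all $S$ at once, yields $E\prod_{i\in S}\psi_i(e_i(t))\le\prod_{i\in S}A_i$. Markov's inequality finishes the proof, since $A/\psi(h+R+z)\le17\exp(-\theta z)$. ∎

For Lemma 6 we quote two results. An increasing sequence of partitions $\mathcal A_j$ of a metric space is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$. Let $\Delta_j(f)$ be the diameter of the part of $\mathcal A_j$ containing $f$. Let $\gamma_\alpha=\inf\sup_f\sum_j2^{j/\alpha}\Delta_j(f)$, with the infimum over admissible sequences.

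**Fact 1** (consequence of the ellipsoid theorem [14, Chapter 4]). The 1-Lipschitz functions on $[0,1]$ that vanish at both ends, with the $L^2$ distance, have an admissible sequence with $\sup_f\sum_j(2^j\Delta_j(f))^2\le C$.

**Fact 2** ([15, Theorem 3.5]). Suppose that a process on a finite set satisfies $P(|\Xi_a-\Xi_b|>\sqrt z\,d_2(a,b)+z\,d_1(a,b))\le2e^{-z}$ for all $z\ge0$. Then, for each $a_0$ and $z\ge1$, with probability at least $1-e^{-z}$,

$$\max_a|\Xi_a-\Xi_{a_0}|\lesssim\gamma_2(d_2)+\gamma_1(d_1)+\sqrt z\operatorname{diam}(d_2)+z\operatorname{diam}(d_1).$$

*Proof of Lemma 6.* Consider the staircases $1\ge\tau_1\ge\dots\ge\tau_n\ge0$ with the distance $d(\tau,\tau')^2=n^{-1}\sum_k|\tau_k-\tau'_k|$. We first show that $\gamma_2(d)\lesssim\log^{3/4}(2n)$.

Draw a staircase as a monotone path from $(0,1)$ to $(1,0)$. After a rotation by $45^\circ$ and a rescaling, it is the graph of a function $f$ as in Fact 1. Since $d^2$ is the area between two paths, $d^2\lesssim\|f-f'\|_2$.

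Choose $j_0\asymp\log(2n)$ with $2^{j_0}\ge16n^2$. For $j<j_0$, use the partitions of Fact 1. By Hölder's inequality, they contribute at most

$$C\sum_{j<j_0}\big(2^j\Delta_j(f)\big)^{1/2}\lesssim j_0^{3/4}.$$

For $j\ge j_0$, refine $\mathcal A_{j_0-1}$ by dividing the range of each $\tau_k$ into $2^{\lfloor2^{j-1}/n\rfloor}$ equal intervals. The sequence remains admissible. Since $\lfloor2^{j-1}/n\rfloor\ge2^{j/2}$, these indices contribute $O(1)$.

Now let $\Xi_\tau=\sum_k\xi_k\langle\tau_k\rangle$, over integer staircases with $\tau_1\le\min\{a,t\}$. By (2), Fact 2 applies with $d_2^2=4v\sum_k|\tau_k-\tau'_k|$ and with $d_1=2$ on distinct pairs. There are at most $(T+1)^n$ staircases, so $\gamma_1(d_1)\lesssim n\Lambda$. With probability at least $1-e^{-z}$,

$$\max_\tau\Xi_\tau\lesssim\sqrt{nva}\,\big(\log^{3/4}(2n)+\sqrt z\big)+n\Lambda+z. \tag{10}$$

Apply (10) with $a=a_j=2^j\max\{1,nv/\sigma^2\}$ and with $z+j+1$ in place of $z$, for $0\le j\le\lceil\log_2T\rceil$. All these bounds hold with probability at least $1-e^{-z}$.

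Given $\tau_1\ge1$, take the first $j$ with $a_j\ge\tau_1$ and put $w=\sigma^2a_j/(nv)\ge2^j$. Then $a_j\le2\tau_1+nv/\sigma^2$, so

$$\Xi_\tau-\sigma\tau_1\le\frac{nv}\sigma\Big[C\sqrt w\big(\log^{3/4}(2n)+\sqrt{z+1+\log_2w}\big)-\frac{w-1}2\Big]+C(n\Lambda+z).$$

The bracket is $O(\log^{3/2}(2n)+z)$ uniformly in $w\ge1$. ∎

### E. Proof of Lemma 7

**Step 1: feasibility for pools.** The control is the sum of two vectors. The first has total zero and entries of absolute value at most $2c_0\nu_i/\Lambda$. The second has entries $\nu_iu_0/\nu(P)\le c_0\varepsilon_\ell\nu_i$. Over all pools of $P_\ell$, the contribution to $u(S)$ is therefore at most

$$\frac{2c_0}\Lambda\min\{\nu(P_\ell\cap S),\nu(P_\ell\setminus S)\}+c_0\varepsilon_\ell\nu(P_\ell\cap S).$$

Since $|u_0|$ is at most the supply plus $|o(P)|$, we also have $|u_i|\le\nu_i$.

**Step 2: feasibility for chains.** We show that every subset $S$ of a chain satisfies

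$$u(S)\le C\big(\kappa\operatorname{inv}(S)+\sigma\big), \tag{11}$$

with $C$ independent of $c_0$. Note that $\sigma\le Rm$, and that $Rm\le4\sigma$ if $m>1$.

Put $k=|S|$ and $d=|S\setminus[k]|$. Then $\operatorname{inv}(S)\ge d^2$ and

$$Rd\le\kappa(1+2x)d\le2\kappa d^2+\sigma .$$

As $u(S)\le u([k])+\sum_{i\in S\triangle[k]}|u_i|$, any vector with entries $O(R)$ and initial sums at most $C\sigma$ satisfies (11).

Layer 1 with plain buckets is such a vector, since it sums to zero on each cell. So is Layer 2, since an initial segment splits at most one dyadic interval of each size.

In Layer 3, the initial sums of the gate inputs are at most $RB$ in absolute value, for the same reason. From $I_k\le(I_{k-1}-\eta_k)^+$ we get $0\le I_k\le\sigma+2RB\le3RB$. The entries of the control are thus at most $3R$ in absolute value. Its initial sums interpolate the numbers $\sigma-I_k\le\sigma$.

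For graded buckets, we may assume that all $F_k\le C_1m$, since otherwise the control is zero. The sum of $|o_i|$ over any cell is then at most $(C_1+1)Rm$. So the cell averages are $O(R)$, and the initial sums of Layer 1 are $O(\sigma)$. Moreover, (3) gives

$$\sum_{i\in S\triangle[k]}|o_i|\le RF_k+\kappa\operatorname{inv}(S).$$

This completes the proof of (11).

Because $p'n\lesssim1$, we have $R\lesssim c_0v(p'+\sqrt{\varepsilon_\ell})$. In the graded case, $\Lambda R\lesssim c_0v\Lambda\sqrt{\varepsilon_\ell}\lesssim c_0v$. For small $c_0$, it follows that $|u_i|\le\nu_i$ and that all bucket rates meet the condition of Lemma 5. Lemmas 3 and 4 and inequality (4) now give (1).

**Step 3: the safeguard is rarely used.** Put $A_i=|o_i|/R$ for a graded bucket. We have $h_g\ge2^gR$. For any set $S$ and any grades $g_i<g^*$, Lemma 5 gives

$$P\big(A_i\ge2^{g_i+1}\text{ for all }i\in S\big)\le\prod_{i\in S}17\exp(-2^{4g_i/5}). \tag{12}$$

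The queues with $A_i=1$ contribute at most $2m$ to $F_k$. A queue with $A_i=2^{g+1}$ contributes at most $2^{g+1}$, and only if it is among the $2^{g+2}m$ queues nearest to $k+\frac12$.

Take $\theta=\Lambda^{-1/5}/4$, so that $\theta2^{g+1}\le\frac122^{4g/5}$ for $g<g^*$. Expand the exponential of $\theta F_k$ as a product over the queues. By (12) and the inequality $e^a-1\le ae^a$,

$$Ee^{\theta F_k}\le\exp\Big(2\theta m+C\theta m\sum_{g\ge0}4^g\exp\big(-\tfrac122^{4g/5}\big)\Big)\le e^{C\theta m}.$$

Since $\theta m\ge\Lambda/4$, a large $C_1$ makes $P(F_k>C_1m)\le T^{-11}$.

**Step 4: the good event.** Call a frame good for a unit if all of the following hold.

- The safeguard is never used.
- Every plain bucket obeys (5).
- Every graded bucket obeys $|e|\lesssim v/R+\Lambda R$ throughout.
- At every time, the bound of Lemma 6 with $z=11\log T$ holds for the unfiltered totals of $\boldsymbol\xi$ over the blocks, or over the pool.

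The third condition comes from Lemma 5 at grade $g^*$, since $h_{g^*}\lesssim v/R+\Lambda R$. A unit has $O(1/\varepsilon)$ queues, so a union bound shows that a frame is good with probability at least $1-T^{-8}$.

In a pool, $y_i=e_i+\nu_iV_1/\nu(P)$. In a chain, on a good frame, the Haar expansion gives

$$y_i=(e_i-\bar e_i)+\sum_De_D\frac{\chi_D(i)}{|D|}+\frac{V_{k(i)}}B .$$

Here $\bar e_i$ is the cell average, the sum is over the buckets of Layers 2 and 3, and $k(i)$ is the block of $i$.

Let $\Sigma$ be the sum of the bounds on all buckets of the unit. Since $V_k\ge0$, we may take $\sum_ib_i\le2\Sigma$.

The cumulative inputs of the gate differ from the cumulative unfiltered totals only by bucket contents. By (6), its total content exceeds that of the unfiltered gate by at most $2\Sigma$. Integrating the tail in Lemma 6 shows that the cost is

$$\lesssim\Sigma+\frac{\log^{3/2}(2n)}{\varepsilon_\ell}+n\Lambda\ \text{ for a chain},\qquad\lesssim\Sigma+\frac1{\varepsilon_\ell}+\Lambda\ \text{ for a pool}.$$

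**Step 5: the size of $\Sigma$.** For a pool, (5) gives $\Sigma\lesssim\nu(P)+|P|\Lambda^2$.

For a chain, the terms proportional to bucket rates sum to $O(nv)$. For the other terms, use $nv/\sigma\asymp1/\varepsilon_\ell$ and $\sigma/R\le x$.

- Layer 1 contributes $O(nv/R)=O(x/\varepsilon_\ell)$ if graded. If plain, it contributes $O(x\Lambda/\varepsilon_\ell)$, and then $1<x<\Lambda^{6/5}$.
- Layer 2 contributes $O(nv\Lambda\log^2(B/m)/\sigma)=O(\Lambda^{3/2}/\varepsilon_\ell)$, since $B/m\le2\Lambda^3$. It is absent when $x\le\Lambda^{-2}$, because then $B=m=1$.
- Layer 3 contributes $O\big(nv\Lambda(1+\log_2(n/B))^2/(RB)\big)$. This is $O(1/\varepsilon_\ell)$ if $RB\ge\sigma\Lambda^3$. Otherwise $B=n$ and $x>\Lambda^{-2}$, and it is $O(x\Lambda/(n\varepsilon_\ell))$. That amount is within the claimed bound if $x\le\Lambda^{6/5}$. For larger $x$ it is $O(x/\varepsilon_\ell)$, since $n\ge x>\Lambda$.

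These estimates give the stated costs.

It remains to check the upper bound on $y_i(t)$. Within a unit, nominal rates differ by a factor $O(\Lambda/\varepsilon)$, and $1\lesssim\nu_i\Lambda/\varepsilon$. Also $x\lesssim\varepsilon^{-1/2}$. On a good frame the same estimates therefore give $y_i(t)\lesssim\Lambda^4\varepsilon^{-5/2}\nu_i$, which is at most $\varepsilon^{-4}\nu_i$ for small $\varepsilon$. ∎

### F. Staircases and the Proof of Lemma 8

We quote two more results.

**Fact 3** ([14, Proposition 2.4.9]). There is an absolute constant $C_2$ with the following property. Consider a centered Gaussian process with its $L^2$ distance, and $n'$ points at mutual distance at least $a$. Let $U_1,\dots,U_{n'}$ be non-empty sets lying within distance $a/C_2$ of the respective points. Then the expected supremum over $\bigcup_iU_i$ exceeds the least of the expected suprema over the $U_i$ by at least $ca\sqrt{\log n'}$.

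**Fact 4** ([20]). A sum of i.i.d. centered variables $\zeta_j$ can be coupled with a centered Gaussian of the same variance at $L^1$ distance at most $CE|\zeta_1|^3/E\zeta_1^2$. For centered binomial variables, and hence for Poisson ones, this distance is $O(1)$.

**Lemma F.1.** *Let $n$ be a sufficiently large power of two, and let $\beta_1,\dots,\beta_n$ be independent standard Brownian motions. Then*

$$E\max_\tau\ n^{-1/2}\sum_k\beta_k(\tau_k)\gtrsim\log^{3/4}n,$$

*where the maximum is over staircases $1\ge\tau_1\ge\dots\ge\tau_n\ge0$ with values in a fixed grid of $O(n\log n)$ points.*

*Proof.* Fix a power of two $b\ge32C_2^2$. Let $J=\lfloor\log_b(n/2)\rfloor$ and $\alpha=1/\lceil4\sqrt J\rceil$. A 1-Lipschitz function $f$ on $[0,1]$ that vanishes at both ends defines the staircase $\tau_k=1-k/n+f(k/n)$. We build a tree of such functions, of depth $J$, with root $f=0$.

At depth $j$, divide $[0,1]$ into $b^j$ equal intervals. The parent is linear on each of them. Select $b^j/2$ intervals on which its slope is at most $1/2$ in absolute value. A child is formed by adding a tent with slopes $\pm\alpha$ on each interval in some subset of the selection.

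The derivative of a tent is orthogonal to that of the parent, so $\int f'^2\le J\alpha^2\le1/16$ throughout. The selection is therefore always possible, and all slopes stay in $[-1,1]$. Every $\tau_k$ is a multiple of $\alpha/n$.

By the Varshamov–Gilbert bound, we can choose at least $\exp(b^j/16)$ subsets that differ pairwise in at least $b^j/8$ intervals. A tent has area $\alpha b^{-2j}/4$, and its breakpoints are multiples of $1/n$. So siblings are at squared $L^2$ distance at least $a^2=\alpha b^{-j}/32$.

Later changes to a child are at most $\alpha b^{-j-1}\le a^2/C_2^2$ in the uniform norm. Fact 3 thus gains $ca\sqrt{b^j/16}\gtrsim\sqrt\alpha$ at each depth. The total gain is $\gtrsim J\sqrt\alpha\gtrsim J^{3/4}$. ∎

*Proof of Lemma 8.* In the corner system, $\lambda_k\asymp Kp$ and $\lambda([L])\asymp K$.

**Step 1: two simple bounds.** The arrivals of the previous slot are always present, so $EQ\gtrsim K$. The mean number of departures in a slot is at most $Kp$ times the mean number of non-empty queues. A policy with finite $EQ$ must keep up with the arrivals, so $EQ\gtrsim1/p$. Thus

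$$EQ^*\gtrsim K+1/p. \tag{13}$$

**Step 2: a bound from the past arrivals.** Moving a member of $S$ one place later lowers $\lambda(S)/\rho$ by at most $Kp^2$. Hence

$$r(S)-\lambda(S)\le Kp\big(\varepsilon|S|+p\operatorname{inv}(S)\big).$$

Measure time so that a slot has length $Kp$. Let $A_i(\tau)$ be the centered number of arrivals to queue $i$ in the last $\tau$ time units. Its variance is $\asymp\tau$.

The length of queue $i$ is at least its arrivals minus its departures in the last $\tau_i$ units. In each past slot, the departures from the queues whose windows cover that slot are at most the number of servers connected to them.

Choose $\tau$ from a fixed finite set of slot-aligned vectors, as a function of the arrivals alone, and then average over the links. We obtain

$$EQ^*\ge E\max_\tau\Big[\sum_iA_i(\tau_i)-\varepsilon\sum_i\tau_i-p\sum_{i<j}(\tau_j-\tau_i)^+\Big]. \tag{14}$$

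**Step 3: the term $\log^{5/2}(1/p)/\varepsilon$.** Use non-increasing $\tau$, so that the last sum in (14) vanishes. We will allow $O(L)$ pairs $(i,\tau_i)$ in total.

Round the allowed times down to whole slots, and apply Fact 4 to the independent increments between them. This replaces the $A_i$ by independent Brownian motions at the unrounded times, with total error $O(L(1+\sqrt{Kp}))=O(K+1/p)$. By Jensen's inequality, we may lower their variances per unit time to a common absolute constant.

Suppose that $L$ is large, and let $G=\lfloor\frac13\log_2L\rfloor$. For $0\le g<G$, give the queues $2^g\le i<2^{g+1}$ times in $[T_g,2T_g]$, where

$$T_g=c_1G^{3/2}2^{-g}\varepsilon^{-2}.$$

For $g\ge G/2$, use the rescaled staircases of Lemma F.1. For smaller $g$, use the constant $T_g$. Give all remaining queues time $0$. Since $2T_{g+1}=T_g$, the whole vector is non-increasing, and the number of allowed pairs is $O(4^GG)=O(L)$.

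Each $g\ge G/2$ gains at least $c\sqrt{2^gT_g}\,G^{3/4}$, and each $g$ costs at most $2\varepsilon2^gT_g$. The net value is at least

$$(c\sqrt{c_1}-2c_1)\,G^{5/2}/\varepsilon,$$

which is $\gtrsim\log^{5/2}(1/p)/\varepsilon$ for small $c_1$.

If $L$ is bounded, the choice $\tau_1\in\{0,c_1/\varepsilon^2\}$, with all other times zero, gives the required $c/\varepsilon$. In both cases (13) absorbs the error.

**Step 4: the term $1/(p\sqrt\varepsilon)$.** We may assume that $\sqrt\varepsilon\ge p$, since otherwise this term is at most $1/\varepsilon$. Fix a small $c_2>0$. By (13), we may also assume that $c_2/\varepsilon\ge\max\{1,Kp\}$. Choose a whole number of slots of total length $\Delta\in[c_2/\varepsilon,2c_2/\varepsilon]$.

Divide the queues into consecutive groups of $\lceil\sqrt\varepsilon/p\rceil$, the last possibly smaller. There are at most $2/\sqrt\varepsilon$ groups. If $a$ groups come after that of queue $i$, let $\tau_i$ be whichever of $a\Delta$ and $(a+1)\Delta$ gives the larger $A_i$.

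The increment of $A_i$ between these times has variance $\asymp\Delta$ and fourth moment $O(\Delta^2)$. So $EA_i(\tau_i)\gtrsim\sqrt\Delta$. Inversions occur only within groups, and the two penalties in (14) total at most $3\sqrt\varepsilon\Delta L$. For small $c_2$,

$$EQ^*\ge L\big(c\sqrt\Delta-3\sqrt\varepsilon\,\Delta\big)\gtrsim\frac1{p\sqrt\varepsilon}.\qquad∎$$

### G. Proof of Theorem 2

Let $\omega_k(t)$ indicate that $k$ is the first connected queue. Its mean is $\nu_k=p(1-p)^{k-1}$. Put $\boldsymbol\zeta=\mathbf Z-\boldsymbol\omega$ and $J_k=\omega([k])-Y([k])\ge0$.

An MB policy has $\mathbf X\cdot\mathbf Y\ge\mathbf X\cdot\boldsymbol\omega$. So $\|\mathbf X\|_2$ has bounded increments and a uniformly negative drift outside a ball, and its moments are bounded in time [19]. In particular, the long-run mean of $J_k$ is $\varepsilon\nu([k])\le\varepsilon$.

Call a state *spread* if $X_k\ge X_{k+1}+2$ for all $k$, where $X_{L+1}=0$. From a state that is not spread, some $J_k$ becomes positive within three slots with a probability bounded below in terms of $p$ alone:

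- If the condition fails at $k<L$, let two packets arrive at queue $k+1$ while nothing else happens. Then connect only queues $k$ and $k+1$.
- If it fails at $k=L$, connect only queue $L$ for two slots without arrivals.

The long-run fraction of spread states therefore tends to one as $\varepsilon\to0$.

Define

$$\Phi(\mathbf x)=\max\{2\mathbf z\cdot\mathbf x-\|\mathbf z\|_2^2:\ z_1\ge\dots\ge z_L\ge0\}.$$

For such $\mathbf z$, summation by parts gives $\mathbf z\cdot(\boldsymbol\omega-\mathbf Y)\ge0$. Hence $\Phi(\mathbf X(t+1))\ge\Phi(\mathbf X(t)+\boldsymbol\zeta(t))$.

For $\mathbf x\ge0$, the maximizer $\mathbf z$ consists of averages of $\mathbf x$ over consecutive intervals, so $\mathbf z\cdot\boldsymbol\nu\le p\sum_ix_i$. We always have $\Phi(\mathbf x+\boldsymbol\zeta)\ge\Phi(\mathbf x)+2\mathbf z\cdot\boldsymbol\zeta$. If $\mathbf x$ is spread, both $\mathbf x$ and $\mathbf x+\boldsymbol\zeta$ are non-increasing and non-negative, and we may add $\|\boldsymbol\zeta\|_2^2$ to the right side. Since $E\boldsymbol\zeta=-\varepsilon\boldsymbol\nu$,

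$$E\Phi(\mathbf X(t+1))-E\Phi(\mathbf X(t))\ge E\|\boldsymbol\zeta\|_2^2\;P(\mathbf X(t)\text{ is spread})-2\varepsilon p\sum_iEX_i(t).$$

Here $E\|\boldsymbol\zeta\|_2^2\ge\sum_k\nu_k(1-\nu_k)\gtrsim1$. Averaging over $t$ and letting $\varepsilon\to0$ proves (7). ∎
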